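# Selecting Treatment Beneficiaries Under Positive Dependence: A Neyman–Pearson Rule and a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to select, with false discovery rate (FDR) control, the control subjects who would have done better under treatment, when the potential outcomes are known only to be positively dependent. Subjects are independent and identically distributed, and positive dependence means that, given the covariates, the treated outcome is left-tail decreasing in the control outcome. Suppose first that the covariate law and the conditional outcome distributions $F_0$ and $F_1$ are known, with $F_0$ and $F_1$ continuous and strictly increasing. We show that one joint law is least favorable at every FDR level and for every number of subjects, and we obtain the exact maximin selection rule. It ranks a subject with covariate $x$ and control outcome $c$ by $\inf_{t\ge c}F_1(t\mid x)/F_0(t\mid x)$. In the same setting, any rule that is valid under positive dependence can be converted into one that is valid under arbitrary dependence, at the same level, and selects at least half as many subjects in expectation. For levels up to $1/4$, the constant $1/2$ is sharp as the number of subjects grows. When $F_0$ and $F_1$ are unknown, valid confidence bands for them yield finite-sample FDR control under positive dependence. With nonatomic covariates and no restriction on $F_0$ and $F_1$, the assumption yields no gain.

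## 1 Introduction

Conformal selection identifies units whose unobserved outcomes exceed given thresholds while controlling the FDR (Jin and Candès, 2023a). One of its applications is causal. The threshold of a control subject is that subject's observed outcome $Y(0)$, the unobserved outcome is $Y(1)$, and a discovery asserts that the subject would have benefited from treatment. With known covariate-shift weights, the procedure of Jin and Candès (2023b) controls the FDR however the two potential outcomes depend on each other. Related work on identifying beneficiaries includes Duan et al. (2024) and Liu et al. (2026).

Qin et al. (2025) argued that conformal p-values are conservative and proposed a likelihood-ratio rule in their place. In the causal application, they replace $Y(1)$ by a hypothetical copy that has no association with $Y(0)$ beyond the covariates. They caution that the result has no individual causal interpretation. Nevertheless, their simulations vary the correlation between the potential outcomes and find that ignoring it does not compromise FDR control, except when the two outcome distributions nearly coincide.

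This raises a question. Conditional independence of the potential outcomes is rarely credible, but positive dependence often is: a subject who fares well under one treatment tends to fare well under the other. *What is the Neyman–Pearson rule when only positive dependence is assumed, and how much does it gain over assuming nothing?*

Positive dependence has been studied as an aid to partial identification. Frandsen and Lefgren (2021) used mutual stochastic increasingness to tighten the classical bounds of Makarov (1982) on the distribution of treatment effects. For ordinal outcomes, Mandel and Rodan (2026) showed that standard notions of positive dependence do not make independence the worst case. Such bounds do not settle the selection problem. A pointwise bound may be attained by a different joint law for each subject, and the FDR couples the subjects through its random denominator. We are not aware of an earlier optimality result for FDR-controlled selection under positive dependence.

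We make three contributions. The first two assume known, continuous and strictly increasing conditional outcome distributions.

1. **An Exact Maximin Rule:** Under left-tail decreasing dependence, we find a single least favorable joint law and its local false discovery rate in closed form. The resulting rule maximizes the worst-case expected number of true discoveries among all rules that control the FDR, for every number of subjects.

2. **A Sharp Factor of Two:** An explicit randomization removes the dependence assumption from any valid rule. It keeps the FDR level and at least half of the expected selections. For levels up to $1/4$, the best possible fraction is $1-1/e$ for one subject and tends to $1/2$ for many. By contrast, the gain from assuming exact independence is unbounded.

3. **Unknown Outcome Distributions:** Valid confidence bands give finite-sample FDR control, and they require no outcome model when there are finitely many strata. With nonatomic covariates and unrestricted outcome distributions, every procedure that is valid under conditional independence is already valid under arbitrary dependence.

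Section 2 formulates the problem. Section 3 derives the optimal rule and the factor of two. Section 4 treats unknown outcome distributions, Section 5 gives a closed-form illustration, and Section 6 concludes. All proofs appear in the supplementary material that follows.

## 2 Selection With an Unobserved Counterfactual

Let $(X_j,C_j,Y_j)$, $j=1,\ldots,m$, be independent copies of $(X,C,Y)$, representing $m$ control subjects. The covariate $X$ has law $G$ on a standard Borel space, $C=Y(0)$ is observed, and $Y=Y(1)$ is not. We test the random hypotheses
$$
H_j:Y_j\le C_j\quad\text{versus}\quad H_j^A:Y_j>C_j .
$$
Write $F_0(\cdot\mid x)$ and $F_1(\cdot\mid x)$ for the conditional distribution functions of $C$ and $Y$. Under strong ignorability and overlap, the *marginals* $(G,F_0,F_1)$ are identified, but the joint law is not. Let $\mathcal P$ be the set of all joint laws with these marginals.

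A *rule* is a selection set $\mathcal S\subseteq\{1,\ldots,m\}$ computed from $(X_j,C_j)_{j\le m}$ and an auxiliary variable $A$. The variable $A$ is independent of the test subjects and its law is the same for all $P\in\mathcal P$. It may contain training data, calibration data and external randomization. In Section 3, rules may also use the marginals. Define
$$
\mathrm{FDR}_P(\mathcal S)=\mathbb E\,\frac{\sum_{j\in\mathcal S}I(Y_j\le C_j)}{1\vee|\mathcal S|},\qquad
\mathrm{Power}_P(\mathcal S)=\frac1m\,\mathbb E\sum_{j\in\mathcal S}I(Y_j>C_j),\qquad
\mathrm{Rate}(\mathcal S)=\frac{\mathbb E|\mathcal S|}{m}.
$$
Power is normalized by $m$ because the number of beneficiaries is not identified. The selection rate does not depend on $P$. Given $a\in(0,1)$, a rule is *valid on* a set of laws if its FDR is at most $a$ under each of them.

If $Y$ and $C$ are conditionally independent, then $\Pr(Y\le C\mid X=x,C=c)=F_1(c\mid x)$. The likelihood ratio $F_1/(1-F_1)$ of Qin et al. (2025) is an increasing function of this probability. We replace independence by the second of the following conditions.

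**Condition 1.** For every $x$, the functions $F_0(\cdot\mid x)$ and $F_1(\cdot\mid x)$ are continuous and strictly increasing on $\mathbb R$.

**Condition 2.** For almost every $x$ and every $y$, the probability $\Pr(Y\le y\mid C\le c,X=x)$ is nonincreasing in $c$ on $\{c:F_0(c\mid x)>0\}$.

Condition 2 is left-tail decreasing dependence (Esary and Proschan, 1972). It holds whenever $Y$ is stochastically increasing in $C$ given $X$. It therefore covers conditional independence, rank invariance, and Gaussian copulas with any nonnegative correlation, which may vary with $x$. Let $\mathcal P_+\subseteq\mathcal P$ be the set of laws that satisfy it.

Under Condition 1, the ranks $U=F_0(C\mid X)$ and $V=F_1(Y\mid X)$ are each uniform given $X$. Put
$$
K_x(u)=F_1\{F_0^{-1}(u\mid x)\mid x\},\qquad K_x(0)=0,\quad K_x(1)=1 .
$$
Then $K_x$ is continuous and strictly increasing, and the null hypothesis is the event $V\le K_X(U)$.

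## 3 Optimal Selection Under Positive Dependence

### 3.1 The Proposed Score

Fix $x$ and suppress it. For $c<t$, Condition 2 gives
$$
\Pr(Y\le C\mid c<C\le t)\le \Pr(Y\le t\mid c<C\le t)\le \Pr(Y\le t\mid C\le t)\le \frac{F_1(t)}{F_0(t)} .
$$
The ratio on the right is the pointwise bound of Frandsen and Lefgren (2021). The display shows that it also bounds the null probability on every interval ending at $t$. A subject can therefore borrow the bound from any larger outcome value, provided the whole interval is treated alike. This suggests the score
$$
q(x,c)=\inf_{t\ge c}\frac{F_1(t\mid x)}{F_0(t\mid x)},\tag{1}
$$
which has the form of a q-value (Storey, 2003). On the rank scale, write
$$
q_x(u)=\min_{u\le t\le 1}\frac{K_x(t)}{t},\qquad h_x(u)=u\,q_x(u)\le K_x(u),
$$
so that $q(X,C)=q_X(U)$. With $q_x(0)=q_x(0+)$, the function $q_x$ is a distribution function on $[0,1]$. It is continuous on that interval, although it may place an atom at zero.

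Define a joint law $P_+$ as follows. Given $X=x$, draw $U$ uniformly and draw $Z$ independently from $q_x$. Then set
$$
V=h_x\{\max(U,Z)\},\qquad C=F_0^{-1}(U\mid x),\qquad Y=F_1^{-1}(V\mid x).\tag{2}
$$

**Theorem 1.** *Suppose that Condition 1 holds.*

*(i) Under every $P\in\mathcal P_+$,*
$$
\Pr\{Y\le C\mid X,\,q(X,C)\}\le q(X,C)\quad\text{almost surely}.
$$

*(ii) The law $P_+$ belongs to $\mathcal P_+$, and under it*
$$
\Pr(Y\le C\mid X,C)=q(X,C)\quad\text{almost surely}.
$$

Part (i) conditions on the score, not on $C$. Where the score is constant over an interval, the bound applies to that interval as a whole. Ties in the score are therefore broken at random, never by $C$.

The two parts together make $P_+$ least favorable, in the spirit of Huber and Strassen (1973). Every rule based on the scores has its largest FDR and its smallest power under $P_+$, and under $P_+$ the data contain nothing useful beyond the scores.

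### 3.2 Exact Optimality

For $\theta\in[0,1]$, consider the objective
$$
\Gamma_P(\mathcal S)=\theta\,\mathrm{Power}_P(\mathcal S)+(1-\theta)\,\mathrm{Rate}(\mathcal S).
$$
Let $q_{(1)}\le\cdots\le q_{(m)}$ be the ordered values of $q_j=q(X_j,C_j)$. Put $T_0=Q_0=0$ and
$$
T_k=\frac1m\sum_{j\le k}(1-\theta q_{(j)}),\qquad Q_k=\frac1k\sum_{j\le k}q_{(j)},\qquad
g(\lambda)=\lambda a+\mathbb E\max_{0\le k\le m}(T_k-\lambda Q_k).
$$
The function $g$ depends only on the marginals. Algorithm 1 has the Lagrangian form that Heller and Rosset (2021) derived for a known two-group model. Theorem 1 is what allows it to be used when the joint law is unknown.

> **Algorithm 1: Maximin Selection Under Positive Dependence**
>
> **Input:** Test data $(X_j,C_j)_{j\le m}$, marginals, level $a$, and weight $\theta$.
>
> 1. Compute the scores (1) and order them, breaking ties at random.
> 2. Find a minimizer $\lambda^*$ of $g$ on $[0,\infty)$. Let $k^-$ and $k^+$ be the smallest and largest maximizers of $T_k-\lambda^*Q_k$.
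> 3. If $\lambda^*=0$, set $p=0$. Otherwise choose $p\in[0,1]$ with $(1-p)\mathbb EQ_{k^-}+p\,\mathbb EQ_{k^+}=a$.
> 4. Set $\hat k=k^+$ with probability $p$, and $\hat k=k^-$ otherwise.
>
> **Result:** The set $\mathcal S^*$ of the $\hat k$ subjects with the smallest scores.

**Theorem 2.** *Suppose that Condition 1 holds, and fix any $m\ge1$, $a\in(0,1)$ and $\theta\in[0,1]$. Algorithm 1 is well defined and valid on $\mathcal P_+$. Every rule $\mathcal S$ that is valid on $\mathcal P_+$ satisfies*
$$
\inf_{P\in\mathcal P_+}\Gamma_P(\mathcal S)\le \min_{\lambda\ge0}g(\lambda)=\min_{P\in\mathcal P_+}\Gamma_P(\mathcal S^*).
$$

The result is not asymptotic. The competing rules may be randomized, may use all test subjects jointly, and may know the marginals. The same conclusion holds for any subclass of $\mathcal P_+$ that contains $P_+$. One such subclass consists of the laws under which $Y$ is stochastically increasing in $C$ given $X$.

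### 3.3 What Positive Dependence Is Worth

We next compare $\mathcal P_+$ with the unrestricted class $\mathcal P$, on which conformal p-values are valid. The comparison rests on a second reading of the score. After a small randomization of the ranks, $q_x(u)$ bounds the *average* null probability over all ranks below $u$, under every joint law. Multiplying all ranks by a common uniform factor performs this averaging, and it retains half of the subjects.

A slightly better factor is available for finite $m$. Let $\sigma$ have density
$$
f_m(s)=\frac{I(s_m\le s\le1)}{1-(1-s)^m},
$$
where $s_m\in(0,1)$ makes $f_m$ integrate to one, and put $\rho_m=\mathbb E\sigma$. The denominator is the probability of a nonempty selection, which also appears in Theorem 1 of Qin et al. (2025).

> **Algorithm 2: Removing the Dependence Assumption**
>
> **Input:** Test data, marginals, and any rule $\mathcal S'$.
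>
> 1. Compute $U_j=F_0(C_j\mid X_j)$. If $U_j$ lies in a component interval of the open set $\{u:h_{X_j}(u)<K_{X_j}(u)\}$, draw $W_j$ uniformly on that interval. Otherwise set $W_j=U_j$.
> 2. Draw one $\sigma$ from $f_m$, and set $B_j=I(W_j\le\sigma)$.
> 3. Set $U_j'=W_j/\sigma$ if $B_j=1$, and $U_j'=(W_j-\sigma)/(1-\sigma)$ otherwise.
> 4. Apply $\mathcal S'$ to the pairs $(X_j,F_0^{-1}(U_j'\mid X_j))$, $j\le m$.
>
> **Result:** The set $\mathcal S$ of subjects that are selected in step 4 and have $B_j=1$.

For a set of laws $\mathcal Q\subseteq\mathcal P$, let $N_m(\mathcal Q)$ be the supremum of the selection rates of rules that are valid on $\mathcal Q$. Let $P_\perp$ be the conditionally independent law.

**Theorem 3.** *Suppose that Condition 1 holds.*

*(i) If $\mathcal S'$ is valid on $\mathcal P_+$, then the output $\mathcal S$ of Algorithm 2 is valid on $\mathcal P$, and*
$$
\mathrm{Rate}(\mathcal S)=\rho_m\,\mathrm{Rate}(\mathcal S').
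$$
*Under every $P\in\mathcal P$, its expected number of false selections is at most that of $\mathcal S'$ under $P_+$. Moreover, $\rho_1=1-1/e$ and $\rho_m>1/2$ for all $m$. Hence*
$$
N_m(\mathcal P)\le N_m(\mathcal P_+)\le 2N_m(\mathcal P).
$$

*(ii) Let $a\le1/4$. The supremum of $N_m(\mathcal P_+)/N_m(\mathcal P)$ over all marginals satisfying Condition 1 equals $e/(e-1)$ when $m=1$, and it tends to $2$ as $m\to\infty$.*

*(iii) Let $a\le1/3$ and $F_1=F_0^2$. Then*
$$
\liminf_{m\to\infty}\frac{N_m(\{P_\perp\})}{N_m(\mathcal P_+)}\ge\sqrt{\frac{3}{4a}} .
$$

Thus positive dependence can double the number of selections, but it can do no more, whatever the covariates and outcome distributions. Exact independence can multiply that number by a factor that is unbounded as $a\to0$. A rule that selects more than twice as many subjects as the best rule valid on $\mathcal P$ must exceed its FDR level under the positively dependent law (2).

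## 4 Selection With Unknown Outcome Distributions

### 4.1 Selection From Confidence Bands

Theorem 1(i) remains true when $F_1/F_0$ is replaced by an upper bound. Suppose that training data, independent of the test subjects, give $[0,1]$-valued measurable functions $\underline F_0$ and $\overline F_1$ that are right-continuous in $t$.

**Condition 3.** With probability at least $1-\gamma$, where $\gamma<a$, we have $\underline F_0(t\mid x)\le F_0(t\mid x)$ and $\overline F_1(t\mid x)\ge F_1(t\mid x)$ for all $t$ and almost every $x$.

Algorithm 3 combines these bands with the running-mean rule of Sun and Cai (2007).

> **Algorithm 3: Selection From Confidence Bands**
>
> **Input:** Test data, bands $\underline F_0$ and $\overline F_1$, level $a$, and failure probability $\gamma$.
>
> 1. Compute $\hat q_j=\min\{1,\inf_{t\ge C_j}\overline F_1(t\mid X_j)/\underline F_0(t\mid X_j)\}$, reading a ratio with zero denominator as $+\infty$.
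> 2. Order the scores, breaking ties at random.
> 3. Let $\hat k$ be the largest $k$ for which the mean of the $k$ smallest scores is at most $a-\gamma$. Set $\hat k=0$ if there is no such $k$.
>
> **Result:** The set $\hat{\mathcal S}$ of the $\hat k$ subjects with the smallest scores.

To describe its power, write $q=q(X,C)$ and define
$$
\Psi(a)=\sup\big\{\mathbb E[(1-q)\phi]:\ \phi=\phi(X,C)\in[0,1],\ \mathbb E[(q-a)\phi]\le0\big\}.
$$
By Theorem 1(ii), $\Psi(a)$ bounds the worst-case power of any rule that decides on each subject separately and keeps $\Pr(Y\le C\mid\text{selected})\le a$ throughout $\mathcal P_+$. This is the large-$m$ criterion of Qin et al. (2025). Let
$$
\varepsilon(x)=\sup_t|\underline F_0(t\mid x)-F_0(t\mid x)|+\sup_t|\overline F_1(t\mid x)-F_1(t\mid x)| .
$$

**Theorem 4.** *(i) Under Conditions 2 and 3, Algorithm 3 has FDR at most $a$ for every $m$. Condition 1 is not needed.*

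*(ii) Fix marginals satisfying Condition 1 and $\Pr(q<a)>0$. Suppose that Condition 3 holds along a sequence with $m\to\infty$, $\gamma\to0$ and $\mathbb E\varepsilon(X)\to0$. Then*
$$
\liminf\ \inf_{P\in\mathcal P_+}\mathrm{Power}_P(\hat{\mathcal S})\ge\Psi(a).
$$

Suppose that $X$ takes $J$ values and that arm $d$ of the training data has $n_{dx}$ subjects in stratum $x$. Shift each empirical distribution function by $\{\log(4J/\gamma)/(2n_{dx})\}^{1/2}$ in the appropriate direction, and truncate to $[0,1]$. Condition 3 then follows from the inequality $\Pr(\sup_t|\hat F_n(t)-F(t)|>s)\le2e^{-2ns^2}$ of Massart (1990). If every $n_{dx}$ grows in proportion to the training size $n$, the choice $\gamma=1/n$ meets the requirements on the bands in part (ii). Neither an outcome model nor propensity weights are needed.

### 4.2 Nonatomic Covariates

For continuous covariates, some restriction on the outcome distributions is necessary if the dependence assumption is to help. Consider finitely many independent treated and control subjects, with fixed covariate laws in the two arms and a common conditional law of $(C,Y)$ given $X$.

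**Proposition 1.** *Suppose that both covariate laws are nonatomic. Let a procedure depend only on the observed data, these two laws and external randomization. If its FDR is at most $a$ for every conditional law under which $Y$ and $C$ are independent given $X$, including laws that violate Condition 1, then its FDR is at most $a$ for every conditional law.*

The proof uses a standard device from distribution-free inference (Barber, 2020; Shah and Peters, 2020). Tao et al. (2026) give a related impossibility result for prediction sets for individual effects.

## 5 Numerical Illustration

Take no covariates and $F_1=F_0^{\kappa}$ with $\kappa>1$, so that $K(u)=u^\kappa$ and $q(u)=u^{\kappa-1}$. When $\kappa=2$, the least favorable law has a simple interpretation: treatment grants a second independent attempt, and the better result is kept.

By Theorem 1, selecting the subjects with $U\le t$ has worst-case FDR $t^{\kappa-1}/\kappa$ over $\mathcal P_+$ as $m\to\infty$. We compare the large-sample forms of three rules.

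- The unit-specific constraint of Qin et al. (2025) reduces to $F_1(C)\le a$, which gives $t=a^{1/\kappa}$.
- The Benjamini–Hochberg procedure applied to conformal p-values with score $y$ solves $K(t)=at$, which gives $t=a^{1/(\kappa-1)}$.
- Algorithm 3 gives $t=(\kappa a)^{1/(\kappa-1)}$ when $\kappa a\le1$.

**Table 1.** Selection rate and, in parentheses, worst-case FDR over $\mathcal P_+$ at $a=0.1$. Entries are evaluated from the formulas above.

| Rule | $\kappa=1.5$ | $\kappa=2$ | $\kappa=3$ |
|---|---|---|---|
| Likelihood ratio | 0.215 (0.309) | 0.316 (0.158) | 0.464 (0.072) |
| Conformal p-values | 0.010 (0.067) | 0.100 (0.050) | 0.316 (0.033) |
| Algorithm 3 | 0.023 (0.100) | 0.200 (0.100) | 0.548 (0.100) |

For strong effects, ignoring the dependence does no harm in this example, and Algorithm 3 selects the most subjects. For weak effects, the likelihood-ratio rule fails to control the FDR for actual benefit: its worst-case FDR, $a^{1-1/\kappa}/\kappa$, tends to one as $\kappa\downarrow1$. At $\kappa=1.5$, the last two selection rates differ by a factor slightly above two. This is consistent with Theorem 3, whose benchmark is the best rule valid on $\mathcal P$ and not the Benjamini–Hochberg procedure at a fixed level.

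## 6 Concluding Remarks

Moving from independence to positive dependence changes the Neyman–Pearson score from $F_1(c\mid x)$ to $\inf_{t\ge c}F_1(t\mid x)/F_0(t\mid x)$. With known marginals satisfying Condition 1, this change gives an exact maximin rule, and dropping the assumption altogether costs at most half of the selections. The arguments of Section 3 do not use the causal meaning of $C$. They apply to any observed threshold that satisfies Condition 2 with the outcome.

Two questions remain open here. We have not determined the best constant in Theorem 3 for $1<m<\infty$; for $a\le1/4$ it is at most $1/\rho_m$, and we know it exactly only at $m=1$ and in the limit. Also, our rules remain valid under stronger assumptions, such as mutual stochastic increasingness, but we have shown them to be optimal only over classes that contain $P_+$.

## Supplementary Material

The infima defining the scores can be taken over countable sets, so the scores are measurable. We suppress $x$ when working conditionally on $X=x$.

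### S1 Proof of Theorem 1

We first prove a more general form of part (i), which does not use Condition 1.

**Lemma 1.** *Suppose that Condition 2 holds. Let $r(x,t)\in[0,\infty]$ satisfy $F_1(t\mid x)\le r(x,t)F_0(t\mid x)$ whenever $r(x,t)<\infty$. Suppose that $s(x,c)=\min\{1,\inf_{t\ge c}r(x,t)\}$ is measurable. Then*
$$
\Pr\{Y\le C\mid X,s(X,C)\}\le s(X,C)\quad\text{almost surely}.
$$

*Proof.* Fix $x$. For $z\in[0,1]$, the set
$$
J_z=\{c:s(c)<z\}=\bigcup_{t:\,r(t)<z}(-\infty,t]
$$
is either empty or an increasing countable union of half-lines $(-\infty,t_k]$ with $r(t_k)<z$. Taking limits along $t_k$ gives
$$
\Pr(Y\in J_z)\le z\Pr(C\in J_z).\tag{3}
$$

Let $0\le z'<z\le1$, and write $J=J_z$ and $J'=J_{z'}\subseteq J$. For $c'\le c$, Condition 2 says that
$$
\Pr(Y\le y,C\le c')\,F_0(c)\ge\Pr(Y\le y,C\le c)\,F_0(c').
$$
Passing to increasing unions of half-lines yields
$$
\Pr(Y\in J,C\in J')\Pr(C\in J)\ge\Pr(Y\in J,C\in J)\Pr(C\in J').
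$$
Subtract both sides from $\Pr(Y\in J,C\in J)\Pr(C\in J)$ and apply (3):
$$
\Pr(Y\in J,C\in J\setminus J')\Pr(C\in J)\le z\Pr(C\in J)\Pr(C\in J\setminus J').
$$
If $Y\le C$ and $C\in J$, then $Y\in J$. Therefore
$$
\Pr\{Y\le C,\ z'\le s(C)<z\}\le z\Pr\{z'\le s(C)<z\},
$$
and this also holds trivially when $\Pr(C\in J)=0$.

Summing over finer and finer partitions gives
$$
\Pr\{Y\le C,\ s(C)\in B\}\le\mathbb E[s(C)I\{s(C)\in B\}]
$$
for every interval $B=[z',z)\subseteq[0,1)$. Both sides are finite measures in $B$, so the inequality extends to all Borel subsets of $[0,1)$. It is trivial for $B=\{1\}$. $\square$

Part (i) is Lemma 1 with $r=F_1/F_0$. Here $s=q$, because the ratio tends to one as $t\to\infty$.

For part (ii), fix $x$. Since $K(t)/t$ is continuous and positive on $(0,1]$, the function $q$ is continuous, positive and nondecreasing there, with $q(1)=1$. Thus $h$ is a continuous, strictly increasing bijection of $[0,1]$. The variable $\max(U,Z)$ has distribution function $uq(u)=h(u)$. Hence $V$ is uniform and $P_+\in\mathcal P$.

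For fixed $Z$, the variable $V$ is nondecreasing in $U$, and $Z$ is independent of $U$. So $Y$ is stochastically increasing in $C$, which implies $P_+\in\mathcal P_+$.

On the event $Z\le U$, we have $V=h(U)\le K(U)$, so the null hypothesis holds. Consequently,
$$
\Pr(Y\le C\mid X,U)\ge q_X(U).
$$
Part (i) gives $\Pr(Y\le C)\le\mathbb Eq_X(U)$. The last display is therefore an equality almost surely. $\square$

### S2 Proof of Theorem 2

Suppose that $\mathcal S$ depends only on the scores and on $A$. The subjects are independent, so Theorem 1(i) bounds the conditional probability of $H_j$, given all scores and $A$, by $q_j$. Thus, for every $P\in\mathcal P_+$,
$$
\mathrm{FDR}_P(\mathcal S)\le\mathbb E\frac{\sum_{j\in\mathcal S}q_j}{1\vee|\mathcal S|},\qquad
\Gamma_P(\mathcal S)\ge\frac1m\mathbb E\sum_{j\in\mathcal S}(1-\theta q_j).\tag{4}
$$
The right-hand sides depend only on the marginals. By Theorem 1(ii), under $P_+$ both relations are equalities for *every* rule, whether or not it is based on the scores.

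The function $g$ is finite and convex, and $g(\lambda)\ge\lambda a$. It therefore has a minimizer $\lambda^*$. Because $Q_k$ is nondecreasing in $k$ and bounded by one, dominated convergence shows that the right derivative of $g$ at $\lambda^*$ is $a-\mathbb EQ_{k^-}$. If $\lambda^*>0$, the left derivative is $a-\mathbb EQ_{k^+}$. Minimality gives $\mathbb EQ_{k^-}\le a$, and also $\mathbb EQ_{k^+}\ge a$ when $\lambda^*>0$. Hence $p$ exists, and
$$
\mathbb EQ_{\hat k}\le a,\qquad \lambda^*(a-\mathbb EQ_{\hat k})=0 .
$$
By (4), $\mathcal S^*$ is valid on $\mathcal P_+$. Also, for every $P\in\mathcal P_+$,
$$
\Gamma_P(\mathcal S^*)\ge\mathbb ET_{\hat k}=\mathbb E\max_k(T_k-\lambda^*Q_k)+\lambda^*\mathbb EQ_{\hat k}=g(\lambda^*),
$$
with equality under $P_+$.

Now let $\mathcal S$ be any valid rule. Among sets of a given size, the one with the smallest scores has the smallest score sum. The equalities in (4) therefore give
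$$
\Gamma_{P_+}(\mathcal S)\le\mathbb ET_{|\mathcal S|},\qquad \mathbb EQ_{|\mathcal S|}\le\mathrm{FDR}_{P_+}(\mathcal S)\le a .
$$
It follows that
$$
\Gamma_{P_+}(\mathcal S)\le\mathbb E(T_{|\mathcal S|}-\lambda^*Q_{|\mathcal S|})+\lambda^*a\le g(\lambda^*).\qquad\square
$$

### S3 Proof of Theorem 3

**Lemma 2.** *Suppose that Condition 1 holds, and obtain $W$ from $(X,U)$ as in step 1 of Algorithm 2. Under every $P\in\mathcal P$, the variable $W$ is uniform given $X$. Moreover, for almost every $x$, the function $\ell_x(w)=\Pr(Y\le C\mid X=x,W=w)$ satisfies*
$$
\int_0^1\ell_x(su)\,ds\le q_x(u),\qquad 0<u\le1 .
$$

*Proof.* Fix $x$ and put $O=\{u:h(u)<K(u)\}$, an open subset of $(0,1)$. Let $(\alpha,\beta)$ be a component of $O$, and take $u\in(\alpha,\beta)$. Choose $t\ge u$ with $K(t)/t=q(u)$. Then
$$
q(u)\le q(t)\le K(t)/t=q(u).
$$
So $t\notin O$, which forces $t\ge\beta$ and $q(u)=q(\beta)$. Thus $h$ is linear on $[\alpha,\beta]$.

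If $w\notin O$, then $\{W\le w\}=\{U\le w\}$. In that case $\Pr(W\le w)=w$ and
$$
\Pr(Y\le C,\ W\le w)\le\Pr\{V\le K(w)\}=K(w)=h(w).
$$
On each $[\alpha,\beta]$, the functions $\Pr(W\le w)$, $\Pr(Y\le C,W\le w)$ and $h(w)$ are all linear in $w$, and the endpoints lie outside $O$. Both relations therefore extend to every $w$. Hence $\int_0^u\ell(w)\,dw\le uq(u)$, which is the claim. $\square$

*Part (i).* Fix $P\in\mathcal P$. Given $\sigma$ and the covariates, the $W_j$ are independent and uniform. It follows that the $B_j$ are independent Bernoulli$(\sigma)$ variables, the $U_j'$ are independent and uniform, and the two families are independent. Thus
$$
\mathcal D=\{(X_j,U_j')_{j\le m},A\}
$$
is independent of $(\sigma,B_1,\ldots,B_m)$ and has the law of an ordinary input to $\mathcal S'$.

Write $\mathcal S'$ for the set obtained in step 4 and $k$ for its size. Since $\Pr(B_j=1\mid\mathcal D)=\rho_m$, the identity for the selection rate follows.

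Given $\mathcal D$, $\sigma$ and all the $B_i$, a subject with $B_j=1$ is null with probability $\ell_{X_j}(\sigma U_j')$. For $j\in\mathcal S'$, symmetry gives
$$
\mathbb E\left[\frac{B_j}{1\vee\sum_{i\in\mathcal S'}B_i}\ \Big|\ \mathcal D,\sigma\right]=\frac{1-(1-\sigma)^k}{k}.
$$
Because $k\le m$, we have $f_m(s)\{1-(1-s)^k\}\le1$. When $k\ge1$, the conditional expectation of the false discovery proportion given $\mathcal D$ is therefore
$$
\frac1k\sum_{j\in\mathcal S'}\int_0^1 f_m(s)\{1-(1-s)^k\}\,\ell_{X_j}(sU_j')\,ds\ \le\ \frac1k\sum_{j\in\mathcal S'}q_{X_j}(U_j'),
$$
by Lemma 2. By the equality case of (4), the expectation of the right-hand side, taken as zero when $k=0$, is $\mathrm{FDR}_{P_+}(\mathcal S')\le a$.

Similarly, $sf_m(s)\le1$, so the expected number of false selections is
$$
\mathbb E\sum_{j\in\mathcal S'}\int_0^1 sf_m(s)\,\ell_{X_j}(sU_j')\,ds\ \le\ \mathbb E\sum_{j\in\mathcal S'}q_{X_j}(U_j').
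$$
The right-hand side is the expected number of false selections of $\mathcal S'$ under $P_+$.

The function $\{1-(1-s)^m\}^{-1}$ exceeds one on $(0,1)$ and is not integrable at zero. Hence $s_m$ exists, and $\Pr(\sigma>t)>1-t$ for $0<t<1$. This gives $\rho_m>1/2$. For $m=1$, we have $f_1(s)=1/s$ and $s_1=1/e$, so $\rho_1=1-1/e$. The bounds on $N_m$ follow, since $\mathcal P_+\subseteq\mathcal P$.

*Part (ii).* Part (i) supplies the upper bounds. For the lower bounds, take no covariates. Let $\ell_0:[0,1]\to[0,1]$ be measurable, put $L(u)=\int_0^u\ell_0$, and suppose that
$$
L(1)<1,\qquad \int_0^1\frac{L(u)}u\,du=a .
$$
For an integer $M\ge1$, set $K(u)=L(u)+\{1-L(1)\}u^M$. Take $F_0$ to be the standard normal distribution function and $F_1=K\circ F_0$. Condition 1 holds, and
$$
\mathbb Eq\le\int_0^1\frac{K(u)}u\,du\le a+\frac1M .
$$
By (4), selecting everyone with probability $a/(a+1/M)$, and no one otherwise, is valid on $\mathcal P_+$. Hence
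$$
N_m(\mathcal P_+)\ge\frac{a}{a+1/M}.\tag{5}
$$

Next define a joint law as follows. Given $U=u$, set $V=L(u)$ with probability $\ell_0(u)$, and otherwise draw $V$ uniformly on $[L(1),1]$. For $v\le L(1)$,
$$
\Pr(V\le v)=\int_0^1\ell_0(u)I\{L(u)\le v\}\,du=v .
$$
So $V$ is uniform and this law belongs to $\mathcal P$. Since $L\le K$, its null probability given $U=u$ is at least $\ell_0(u)$.

For $m=1$, choose $\ell_0(u)=bI(u>1/e)$ with $b=a/(1-2/e)$. We have $b<1$ because $a\le1/4$, and
$$
\int_0^1\frac{L(u)}u\,du=b(1-2/e)=a .
$$
A rule valid on $\mathcal P$ must satisfy $b\Pr(\text{selected},\,U>1/e)\le a$. Its rate is thus at most $1/e+a/b=1-1/e$. Letting $M\to\infty$ in (5) gives the constant $e/(e-1)$.

For general $m$, choose $\ell_0(u)=4au$, which also meets the requirements. Let $D_m$ be the Kolmogorov distance between the empirical distribution of $U_1,\ldots,U_m$ and the uniform distribution. Then $U_{(j)}\ge j/m-D_m$, so every set $\mathcal S$ satisfies
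$$
\frac{\sum_{j\in\mathcal S}U_j}{1\vee|\mathcal S|}\ge\frac{|\mathcal S|}{2m}-D_m .\tag{6}
$$
Validity on $\mathcal P$ therefore requires $4a\{\mathrm{Rate}(\mathcal S)/2-\mathbb ED_m\}\le a$. That is,
$$
N_m(\mathcal P)\le\tfrac12+2\,\mathbb ED_m .
$$
The Glivenko–Cantelli theorem gives $\mathbb ED_m\to0$. Letting $M\to\infty$ and then $m\to\infty$ proves the claim.

*Part (iii).* Here $K(u)=u^2$ and $q(u)=u$. Under $P_\perp$, select the subjects with $U_j\le\sqrt{3a}$. Given the selected set, each of them is null with probability
$$
\mathbb E(U^2\mid U\le\sqrt{3a})=a .
$$
This rule is valid, so $N_m(\{P_\perp\})\ge\sqrt{3a}$. On the other hand, (6) and the equality case of (4) give $N_m(\mathcal P_+)\le2a+2\,\mathbb ED_m$. $\square$

### S4 Proof of Theorem 4

*Part (i).* Let $E$ be the coverage event in Condition 3. Condition on training data in $E$, and apply Lemma 1 with $r=\overline F_1/\underline F_0$. Given the scores and the tie-breaking variables, subject $j$ is null with probability at most $\hat q_j$. The conditional FDR is therefore at most $a-\gamma$. The complement of $E$ contributes at most $\gamma$.

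*Part (ii).* At fixed $(x,t)$, put
$$
R=\min(1,F_1/F_0),\qquad \hat R=\min(1,\overline F_1/\underline F_0).
$$
If $\hat R<R$, then $\overline F_1=\hat R\,\underline F_0$, so $RF_0\le F_1\le\hat RF_0+\varepsilon(x)$. If $R<\hat R$, then $F_1=RF_0$ and $\hat R\,\underline F_0\le\overline F_1$, so $\hat RF_0\le RF_0+\varepsilon(x)$. In both cases,
$$
|\hat R-R|\le\frac{\varepsilon(x)}{F_0(t\mid x)} .
$$
Taking infima over $t\ge C_j$ gives $|\hat q_j-q_j|\le\min\{1,\varepsilon(X_j)/U_j\}$. Since $\min(1,z)\le\sqrt z$ and $U_j$ is uniform given $X_j$ and the training data,
$$
\mathbb E|\hat q_j-q_j|\le2\{\mathbb E\varepsilon(X)\}^{1/2}\to0.\tag{7}
$$

Let $\phi$ be feasible in the definition of $\Psi(a)$. For $\eta\in(0,1)$, put
$$
\phi_\eta=(1-\eta)\phi+\eta I(q<a),
$$
so that $\mathbb E[(q-a)\phi_\eta]<0$. Form a comparison set $\mathcal J$ by including each $j$ independently with probability $\phi_\eta(X_j,C_j)$. By (7) and the law of large numbers,
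$$
\frac1m\sum_{j\in\mathcal J}(\hat q_j-a+\gamma)\to\mathbb E[(q-a)\phi_\eta]<0,\qquad
\frac1m\sum_{j\in\mathcal J}(1-\hat q_j)\to\mathbb E[(1-q)\phi_\eta]
$$
in probability. The first limit implies that $\hat k\ge|\mathcal J|$ with probability tending to one. On that event,
$$
\sum_{j\in\hat{\mathcal S}}(1-\hat q_j)\ge\sum_{j\in\mathcal J}(1-\hat q_j).
$$
Lemma 1, applied on $E$, gives for every $P\in\mathcal P_+$
$$
\mathrm{Power}_P(\hat{\mathcal S})\ge\frac1m\mathbb E\sum_{j\in\hat{\mathcal S}}(1-\hat q_j)-\gamma .
$$
The right-hand side does not depend on $P$, and its limit inferior is at least $(1-\eta)\mathbb E[(1-q)\phi]$. Let $\eta\downarrow0$ and take the supremum over $\phi$. $\square$

### S5 Proof of Proposition 1

Fix any conditional law. Represent it as $(C,Y)=\psi(X,\omega)$, with $\psi$ measurable and $\omega$ uniform and independent of $X$. Let $N$ be the total number of subjects, and fix $\eta>0$. Since both covariate laws are nonatomic, the covariate space can be partitioned into finitely many cells, each of mass at most $\eta$ under both laws.

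Draw one independent uniform variable $\omega_k$ for each cell $k$. Consider the conditional law that sets $(C,Y)=\psi(X,\omega_k)$ when $X$ lies in cell $k$. For fixed $(\omega_k)$, both outcomes are functions of $X$, so they are conditionally independent and the FDR is at most $a$. The same bound holds after averaging over $(\omega_k)$.

Given covariates that lie in distinct cells, the outcomes in the averaged experiment have exactly the original law. Two covariates share a cell with probability at most $N^2\eta/2$. The FDR under the original law is therefore at most $a+N^2\eta/2$. Let $\eta\downarrow0$. $\square$
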